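# Local Explanations at Real Data Points: The Exact Price of Mirrored Neighborhood Fidelity

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirrored neighborhood fidelity (MNF) scores the explanations issued at noisy copies of the data, whereas users request explanations at the data points themselves. We ask what MNF guarantees there, for Gaussian neighborhoods and an arbitrary distribution on $\mathbb R^d$. First, the optimal error at real points is at most $(4/3)^{d/2}$ times the optimal MNF at $2/\sqrt3$ times the width. For linear explanations this constant is exact in every dimension, and further widening does not lower it. We also find the exact constant over convex classes for every widening factor. Second, the sampling error at real points is controlled, with no extra dimensional factor, by the disjointedness factor at half the width, and one half is optimal. The proof also gives the best constant in a classical inequality of distribution-free Gaussian kernel regression.

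## 1 Introduction

A local explainer assigns to each *source* point $x$ a simple function $g_x\in\mathcal G_{\rm local}$, which should agree with a model $f$ at nearby *target* points. Li, Nagarajan, Plumb and Talwalkar (2021) developed a learning theory for explainers around MNF. This metric draws the target from the data distribution $D$ and obtains the source by adding noise. Their generalization bounds depend on a disjointedness factor $\rho_S$, which measures how little the neighborhoods of the sample points overlap.

Their appendix observes that noisy sources are unnatural. It writes down a metric in which the source is a real data point and the target is a nearby data point, and sets it aside as hard to evaluate. We call this metric *real-point fidelity* ($\mathsf{RF}$), and ask: **do guarantees for MNF carry over to the points where explanations are requested?**

Measure all widths in units of the user's neighborhood width, and let a star denote the optimum over explainers. For linear explanations, and for every convex class, Theorem 1 gives

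$$\underbrace{\mathsf{RF}^*}_{\text{real sources}}\ \le\ \underbrace{(4/3)^{d/2}}_{\text{best possible}}\cdot\underbrace{\mathsf{MNF}^*_\lambda}_{\text{noisy sources, width }\lambda}\qquad\text{for all }\lambda\ge 2/\sqrt3 .$$

For the weighted least squares explainer $\hat g$ of Li et al., fitted to $m$ samples, Theorem 3 gives

$$\mathbb E\,\mathsf{RF}(f,\hat g)\ \le\ \mathsf{RF}^*+\underbrace{O\big(\mathbb E\rho_S(\tfrac12)/\sqrt m\big)}_{\text{disjointedness at half width}} .$$

The hidden constant depends only on the range of the functions and the Rademacher complexity of $\mathcal G_{\rm local}$.

Our contributions are the following.

1. We determine the best constant relating $\mathsf{RF}^*$ to $\mathsf{MNF}^*_\lambda$ over convex classes, for all $d$ and all $\lambda>1$. At $\lambda=1$ no constant exists. There, for bounded losses and fixed $d$, an MNF of $\varepsilon$ guarantees a real-point error of order $\varepsilon\ln^{d/2}(1/\varepsilon)$, and no better (Section 4).
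2. We show that Gaussian kernel smoothing has norm at most $(4/3)^{d/2}$ on $L^1(D)$ for every $D$, with equality for a Gaussian (Section 4).
3. We prove a generalization bound at real points (Section 5).
4. We show that an exponentially rare cluster can spoil the explanations at almost all real points, and that the half width cannot be increased (Section 6).

All proofs are in the appendices.

## 2 Related Work

**Evaluating local explanations.** MNF, $\rho_S$, the explainer $\hat g$ and the formula for $\mathsf{RF}$ all come from Li et al. (2021), whose bounds concern noisy sources. Dasgupta et al. (2022) and Bhattacharjee and von Luxburg (2024) study how many samples are needed to estimate or audit faithfulness. Slack et al. (2020) exploit the difference between real and perturbed inputs to mislead explainers. Averaging explanations over Gaussian noise is the idea of SmoothGrad (Smilkov et al., 2017), and Yeh et al. (2019) analyze its effect on their infidelity measure. We know of no earlier comparison of MNF with fidelity at real sources.

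**Distribution-free kernel regression.** Since Stone (1977), consistency proofs have relied on bounding local averaging operators in $L^1(D)$ uniformly over $D$. Kernel versions are due to Devroye and Wagner (1980), Spiegelman and Sacks (1980), and Devroye and Krzyżak (1989). Ganguly and Sengupta (2026, Lemma 3.1) use such a bound for Gaussian attention. These proofs use coverings, which do not identify the best constant. For averages over balls, Aldaz (2019) identifies it with a Besicovitch constant. His Euclidean bounds on that constant, of order $d^{3/2}(2/\sqrt3)^d$ and $2^{(0.401+o(1))d}$, are exponentially far apart. We know of no earlier determination of the Gaussian constant. Like Aldaz's lower bound, ours places a small mass at the center of the data. The phenomenon is known as hubness (Radovanović et al., 2010).

**Techniques.** We replace coverings by Selberg's extension of Bessel's inequality (see Bombieri, 1971). The proof of Theorem 3 also borrows two devices from Li et al.: splitting weights into layers, and the density whose normalizing constant is $\rho_S$.

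## 3 Real-Point Fidelity

Let $D$ be a probability measure on $\mathbb R^d$ and $f$ a measurable real function. Let $\phi_t$ be the density of $\mathcal N(0,tI)$ and let $Z\sim\mathcal N(0,I)$. We write $x$ for a real source, $z$ for a noisy source and $y$ for a target.

An *explainer* is a jointly measurable family $g_z(y)$ with each $g_z\in\mathcal G_{\rm local}$. Functions that agree $D$-almost everywhere are identified. With Gaussian neighborhoods, the quantities of Li et al. are

$$\mathsf{MNF}_\lambda(f,g)=\mathbb E_{y\sim D}\,\mathbb E_Z\big(g_{y+\lambda Z}(y)-f(y)\big)^2,\qquad \rho_S(\theta)=\int\Big(\frac1m\sum_{i=1}^m\phi_{\theta^2}(z-x_i)^2\Big)^{1/2}dz,$$

where $S=(x_1,\dots,x_m)$. Put

$$k(x,y)=e^{-|x-y|^2/2},\qquad q(x)=\int k(x,y)\,D(dy),\qquad \nu(dx)=\frac{D(dx)}{q(x)} .$$

At unit width, the law of the target given the source $x$ is $N^\dagger_x(dy)=k(x,y)D(dy)/q(x)$. The local loss of an explanation $h$ is $L_x(h)=\int(h-f)^2\,dN_x^\dagger$.

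**Definition 3.1 (Real-point fidelity).**
$$\mathsf{RF}(f,g)=\mathbb E_{x\sim D}L_x(g_x)=\iint\big(g_x(y)-f(y)\big)^2\,k(x,y)\,\nu(dx)\,D(dy).$$

We write $\mathsf{RF}^*$ and $\mathsf{MNF}_\lambda^*$ for the infima over explainers.

**Understanding RF.** Both $\mathsf{MNF}_1$ and $\mathsf{RF}$ average the same local loss, over noisy and real sources respectively. An explainer that minimizes $L_x$ at every $x$ therefore minimizes both. So $\mathsf{RF}^*$ is the error that a user of this MNF-optimal explainer experiences.

The two averages can nevertheless concern different regions. If $D=\mathcal N(0,I)$, real sources have norm about $\sqrt d$ and noisy ones about $\sqrt{2d}$. The targets differ too: $N_x^\dagger=\mathcal N(x/2,I/2)$, so the targets in $\mathsf{RF}$ have law $\mathcal N(0,\frac34I)$.

We call $\mathcal G_{\rm local}$ *convex* if it is closed under averages, including integral averages that converge absolutely $D$-almost everywhere. The class of all affine functions, which gives the usual linear explanations, is convex.

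## 4 Fidelity at Real Points via MNF

MNF is unchanged if $g$ is altered on a Lebesgue-null set of sources, and such a set may contain all the data. To extract a guarantee from an arbitrary $g$, we use the *averaged explainer*

$$g^{\tau}_x(y)=\mathbb E\,g_{x+\sqrt\tau Z}(y).$$

Computing it requires no knowledge of $D$ or $f$.

**Key technical challenge: the normalization.** The factor $1/q(x)$ can be arbitrarily large, and many sources can place their weight on the same target. The following lemma controls both effects. For $\lambda>1$, define

$$\big(\kappa(\lambda),\ \tau(\lambda)\big)=\begin{cases}\Big(\dfrac{\lambda^4}{4(\lambda^2-1)},\ \ 2\lambda^2-2\Big),&1<\lambda^2\le\frac43,\\[2ex] \Big(\dfrac43,\ \ \lambda^2-\dfrac23\Big),&\lambda^2\ge\frac43 .\end{cases}$$

**Lemma 4.1.** *For every $D$, every $y\in\mathbb R^d$, every $\lambda>1$ and every measurable $a\ge0$,*
$$\int\Big(\mathbb E\,a\big(x+\sqrt{\tau(\lambda)}\,Z\big)\Big)^2k(x,y)\,\nu(dx)\ \le\ \kappa(\lambda)^{d/2}\ \mathbb E\big[a(y+\lambda Z)^2\big] .$$

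The case $a\equiv1$ gives the kernel regression constant.

**Corollary 4.2.** *For every $D$ and $y$,*
$$\int\frac{k(x,y)}{\int k(x,y')\,D(dy')}\,D(dx)\le\Big(\frac43\Big)^{d/2},$$
*with equality for $D=\mathcal N(y,I)$. Hence the largest possible $L^1(D)$ norm of the smoothing operator $h\mapsto\big(x\mapsto\int h\,dN^\dagger_x\big)$ is exactly $(4/3)^{d/2}$.*

In particular, every column of a row-normalized Gaussian kernel matrix sums to at most $(4/3)^{d/2}$, whatever the number of points.

**Main result.**

**Theorem 1.** *Let $\lambda>1$. Every explainer with finite $\mathsf{MNF}_\lambda$ satisfies*
$$\mathsf{RF}\big(f,g^{\tau(\lambda)}\big)\le\kappa(\lambda)^{d/2}\,\mathsf{MNF}_\lambda(f,g).$$
*Consequently, for all $D$, all $f$ and all convex $\mathcal G_{\rm local}$,*
$$\mathsf{RF}^*\le\kappa(\lambda)^{d/2}\,\mathsf{MNF}^*_\lambda .$$
*For every $d$ and $\lambda$, the constant in the last inequality is the smallest possible. For $\lambda\ge2/\sqrt3$, it is the smallest possible even when $\mathcal G_{\rm local}$ is fixed to be the affine class.*

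Since the lower bound concerns optimal values, no procedure achieves a better constant than averaging, even with full knowledge of $D$ and $f$.

The constant diverges as $\lambda\downarrow1$. For bounded losses, a nonlinear guarantee survives at equal widths.

**Theorem 2.** *Suppose $|g_z-f|\le1$ on the support of $D$ for all $z$, and let $\varepsilon=\mathsf{MNF}_1(f,g)>0$. Then*
$$\inf_{\tau>0}\mathsf{RF}(f,g^\tau)\le\min\Big\{\big(2^{d/2}\varepsilon\big)^{1/2},\ \ 2\varepsilon\Big(4+\frac4d\ln\frac1\varepsilon\Big)^{d/2}\Big\}.$$
*Conversely, for each $d$ there is $c_d>0$ with the following property. For all small $\varepsilon$, some $D$, $f$ and affine explainer $g$ satisfy the boundedness assumption and $\mathsf{MNF}_1(f,g)\le\varepsilon$, while every affine explainer has $\mathsf{RF}\ge c_d\,\varepsilon\ln^{d/2}(1/\varepsilon)$.*

**Takeaway.** MNF can be estimated by plain sampling, and Theorem 1 turns it into a certificate for $\mathsf{RF}$. One measures MNF with neighborhoods about 16% wider than the user's, and serves the averaged explanation. The loss is a factor of about $4.2$ when $d=10$, and about $1.8\times10^6$ when $d=100$.

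**Caveats.** The constants are worst cases over $D$, and they are specific to Gaussian neighborhoods. For $\lambda<2/\sqrt3$, our extremal class is not the affine one. Non-convex classes, such as sparse linear models, are treated in Appendix B.

## 5 Generalization at Real Points

Fix $f$ and draw $S\sim D^m$. The empirical MNF minimizer of Li et al. is

$$\hat g_x\in\arg\min_{h\in\mathcal G_{\rm local}}\sum_{i=1}^mk(x,x_i)\big(h(x_i)-f(x_i)\big)^2 .$$

We assume that a minimizer is selected measurably from $x$ and the labeled sample, and that suprema over $\mathcal G_{\rm local}$ are measurable. Convexity is not needed in this section.

Suppose that $f$ and all $h\in\mathcal G_{\rm local}$ are bounded by $B$ in absolute value on the support of $D$. Let $A$ be a constant such that
$$\mathbb E_\sigma\sup_{h\in\mathcal G_{\rm local}}\sum_{i=1}^n\sigma_ih(y_i)\le A\sqrt n$$
for all $n$ and all $y_1,\dots,y_n$ in the support, where the $\sigma_i$ are independent uniform signs. If the class lies in a $p$-dimensional linear space, projecting $\sigma$ onto that space shows that $A=B\sqrt p$ works.

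**Theorem 3.** *In every dimension,*
$$\mathbb E\,\mathsf{RF}(f,\hat g)\le\mathsf{RF}^*+4B(B+4A)\,\frac{\mathbb E\rho_S(1/2)}{\sqrt m}.$$

**Understanding the bound.** A real source $x$ receives total sample weight about $mq(x)$, so its sampling error is at most of order $(mq(x))^{-1/2}$. On the other hand, $\rho_S$ is an integral over noisy sources. The next lemma links the two.

**Lemma 5.1.** *For every $S$, with $s_i=\sum_{j=1}^mk(x_i,x_j)$,*
$$\frac1{\sqrt m}\sum_{i=1}^ms_i^{-1/2}\le\rho_S(1/2).$$

**Takeaway.** For convex classes, Theorems 1 and 3 bound the user's expected error by the two quantities of Li et al. Fidelity is measured at a larger width, and disjointedness at a smaller one. Only the fidelity term acquires a factor exponential in $d$.

## 6 Extremal Examples

**Hubs.** The factor $(4/3)^{d/2}$ persists for bounded models, all the way up to errors of constant size.

**Theorem 4.** *Let $d\ge4$, $0<\varepsilon<1$ and $\Lambda=(4/3)^{d/2}$. There are a compactly supported $D$ and a model $|f|\le1$ such that the zero explainer has $\mathsf{MNF}_\lambda=\varepsilon$ at every width $\lambda$, while every affine explainer has*
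$$\mathsf{RF}\ge(1-\varepsilon)\,\frac{\Lambda\varepsilon}{\Lambda\varepsilon+3}.$$

Take $\varepsilon=d(3/4)^{d/2}$. The model is then constant outside a set of exponentially small mass, yet its real-point error tends to $1$, the largest possible value of $\mathsf{RF}^*$ when $|f|\le1$. Together with Theorem 1, this shows that for $\lambda\ge2/\sqrt3$, MNF guarantees vanishing real-point error exactly when it is $o\big((3/4)^{d/2}\big)$.

**The half width.** Theorem 3 fails at any larger width, including the original one, even if a factor polynomial in $d$ is allowed.

**Theorem 5.** *Fix $\theta>1/2$ and let $m=2^{d-1}$. There are distributions $D$ and models $f$ with values $\pm1$ such that, for the class of affine functions bounded by $1$ on the support of $D$, as $d\to\infty$,*
$$\mathsf{RF}^*\to0,\qquad \mathbb E\,\mathsf{RF}(f,\hat g)\ge\tfrac12-o(1),\qquad\frac{\mathbb E\rho_S(\theta)}{\sqrt m}\le\exp\big(-d^{\,1-1/(4\theta^2)-o(1)}\big).$$

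## 7 Conclusion and Future Work

Guarantees at noisy sources do transfer to real data points, after a change of width and at an exactly known cost. Two questions remain open. The first is the best constant for the affine class when $1<\lambda<2/\sqrt3$. The second is how small $\mathsf{MNF}_1$ must be to force vanishing real-point error in high dimension, for bounded losses. Theorems 2 and 4 place this level between $2^{-d/2}$ and $(3/4)^{d/2}$.

## References

- J. M. Aldaz. A characterization of the uniform strong type (1,1) bounds for averaging operators. arXiv:1902.11080, 2019.
- R. Bhattacharjee and U. von Luxburg. Auditing local explanations is hard. arXiv:2407.13281, 2024.
- E. Bombieri. A note on the large sieve. *Acta Arithmetica* 18, 1971.
- S. Dasgupta, N. Frost and M. Moshkovitz. Framework for evaluating faithfulness of local explanations. *ICML*, 2022.
- L. Devroye and A. Krzyżak. An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *J. Statist. Plann. Inference* 23, 1989.
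- L. Devroye and T. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* 8, 1980.
- S. Ganguly and A. M. Sengupta. Propagation of chaos for normalized Gaussian attention: noncompact laws and joint limits. arXiv:2612.16942, 2026.
- J. Li, V. Nagarajan, G. Plumb and A. Talwalkar. A learning theoretic perspective on local explainability. *ICLR*, 2021. arXiv:2011.01205.
- M. Radovanović, A. Nanopoulos and M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *JMLR* 11, 2010.
- D. Slack, S. Hilgard, E. Jia, S. Singh and H. Lakkaraju. Fooling LIME and SHAP. *AIES*, 2020.
- D. Smilkov, N. Thorat, B. Kim, F. Viégas and M. Wattenberg. SmoothGrad: removing noise by adding noise. arXiv:1706.03825, 2017.
- C. Spiegelman and J. Sacks. Consistent window estimation in nonparametric regression. *Ann. Statist.* 8, 1980.
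- C. Stone. Consistent nonparametric regression. *Ann. Statist.* 5, 1977.
- C.-K. Yeh, C.-Y. Hsieh, A. Suggala, D. Inouye and P. Ravikumar. On the (in)fidelity and sensitivity of explanations. *NeurIPS*, 2019.

## Appendix A: Proofs

Inner products are taken in $L^2(\mathbb R^d)$. Write $p_x=\phi_{1/4}(\cdot-x)$. Completing squares gives three identities:

$$\langle\sqrt{p_x},\sqrt{p_{x'}}\rangle=k(x,x'),\tag{1}$$

$$\phi_\tau(z-x)\,\phi_\tau(z-x')=\phi_{2\tau}(x-x')\,\phi_{\tau/2}\Big(z-\frac{x+x'}2\Big),\tag{2}$$

$$\int\frac{\phi_s(z-c)}{\phi_t(z)}\,dz=\Big(\frac{2\pi t^2}{t-s}\Big)^{d/2}\exp\frac{|c|^2}{2(t-s)}\qquad(0<s<t).\tag{3}$$

### A.1 Selberg's inequality

We need the following integral form, and include the standard proof.

**Lemma A.1.** *Let $x\mapsto\xi_x\in L^2(\mathbb R^d)$ be continuous, with $|\langle\xi_x,\xi_{x'}\rangle|\le Ck(x,x')$. Then for every $D$ and every $r\in L^2(\mathbb R^d)$,*
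$$\int\langle\xi_x,r\rangle^2\,\nu(dx)\le C\|r\|^2 .$$

*Proof.* Since $q$ is continuous and positive, $\nu$ is finite on bounded sets. Put $b(x)=\langle\xi_x,r\rangle\mathbf 1\{|x|\le R\}$, $M=\int b^2d\nu<\infty$ and $v=\int b(x)\xi_x\,\nu(dx)$. Then $M=\langle v,r\rangle$. We have
$$2|b(x)b(x')|\le b(x)^2\frac{q(x')}{q(x)}+b(x')^2\frac{q(x)}{q(x')},\qquad\int k(x,x')q(x')\,\nu(dx')=q(x).$$
Therefore
$$\|v\|^2\le C\iint|b(x)b(x')|\,k(x,x')\,\nu(dx)\nu(dx')\le CM.$$
By Cauchy–Schwarz, $M^2\le CM\|r\|^2$, so $M\le C\|r\|^2$. Let $R\to\infty$. ∎

### A.2 Lemma 4.1, Corollary 4.2 and the upper bound in Theorem 1

*Proof of Lemma 4.1.* By translating $D$ we may take $y=0$. We may also assume that the right side is finite.

First let $\lambda^2\le4/3$, so that $\tau=2\lambda^2-2\le2/3$. Define
$$\xi_x(z)=e^{-|x|^2/4}\,\frac{\phi_\tau(z-x)}{\sqrt{\phi_{\lambda^2}(z)}},\qquad r(z)=a(z)\sqrt{\phi_{\lambda^2}(z)} .$$
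Then
$$\langle\xi_x,r\rangle^2=k(x,0)\big(\mathbb E\,a(x+\sqrt\tau Z)\big)^2,\qquad\|r\|^2=\mathbb E\big[a(\lambda Z)^2\big].$$
Let $c=(x+x')/2$. Apply (2), and then (3) with $s=\tau/2$ and $t=\lambda^2$, for which $t-s=1$. This gives
$$\langle\xi_x,\xi_{x'}\rangle=e^{-(|x|^2+|x'|^2)/4}\,\phi_{2\tau}(x-x')\,(2\pi\lambda^4)^{d/2}e^{|c|^2/2}.$$
Since $(|x|^2+|x'|^2)/4=|c|^2/2+|x-x'|^2/8$, the midpoint cancels:
$$\langle\xi_x,\xi_{x'}\rangle=\Big(\frac{\lambda^4}{2\tau}\Big)^{d/2}\exp\Big(-\Big(\frac1{4\tau}+\frac18\Big)|x-x'|^2\Big).$$
Here $\lambda^4/(2\tau)=\kappa(\lambda)$, and $\frac1{4\tau}+\frac18\ge\frac12$ because $\tau\le2/3$. So Lemma A.1 applies with $C=\kappa(\lambda)^{d/2}$.

For $\lambda^2>4/3$, apply the case $\lambda^2=4/3$ to $\tilde a(z)=\mathbb E\,a(z+\sqrt{\lambda^2-4/3}\,Z)$. The variances on the left add up to $\lambda^2-2/3$. On the right, Jensen's inequality gives $\mathbb E[\tilde a(\sqrt{4/3}\,Z)^2]\le\mathbb E[a(\lambda Z)^2]$. ∎

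*Proof of Corollary 4.2.* Take $a\equiv1$ and $\lambda^2=4/3$. For $D=\mathcal N(0,I)$ we have $q(x)=2^{-d/2}e^{-|x|^2/4}$, so
$$\int k(x,0)\,\nu(dx)=2^{d/2}\,\mathbb Ee^{-|Z|^2/4}=(4/3)^{d/2}.$$
By Tonelli's theorem, the $L^1(D)$ norm of the smoothing operator is the $D$-essential supremum of $y\mapsto\int k(x,y)\nu(dx)$. In the Gaussian case this function is continuous and $D$ has full support, so the norm is $(4/3)^{d/2}$. ∎

*Proof of the upper bound in Theorem 1.* For each $y$, let $a(z)=|g_z(y)-f(y)|$. For $D$-almost every $y$ we have $\mathbb E[a(y+\lambda Z)^2]<\infty$. For those $y$, the inner products above are finite, so the average defining $g_x^\tau(y)$ converges absolutely for every $x$. Moreover $|g^\tau_x(y)-f(y)|\le\mathbb E\,a(x+\sqrt\tau Z)$. Apply Lemma 4.1 and integrate over $y\sim D$.

If the class is convex, $g^\tau$ is again an explainer for it. Taking the infimum over $g$ gives the second inequality. ∎

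### A.3 Sharpness in Theorem 1, and Theorem 4

**The range $\lambda^2\le4/3$.** Let $s=2-\lambda^2$, $\mu=\mathcal N(0,sI)$, $D=(1-\varepsilon)\delta_0+\varepsilon\mu$ and $f=0$. Take
$$\mathcal G_{\rm local}=\Big\{h\ge0:\ h(0)=0,\ \int h\,d\mu=1\Big\},$$
which is convex by Tonelli's theorem. By Cauchy–Schwarz, each member satisfies
$$\int h^2\,k(0,\cdot)\,d\mu\ge\Big(\int e^{|y|^2/2}\mu(dy)\Big)^{-1}=(\lambda^2-1)^{d/2}.$$
As $q(0)\le1$, the source $x=0$ alone gives $\mathsf{RF}^*\ge(1-\varepsilon)\,\varepsilon\,(\lambda^2-1)^{d/2}$.

Now define $G$ by $1/G(z)=\int\phi_{\lambda^2}(z-y)^{-1}\mu(dy)$. Put $g_z(y)=G(z)/\phi_{\lambda^2}(z-y)$ for $y\ne0$, and $g_z(0)=0$. This is an explainer for the class. By (3), $G=(1-s/\lambda^2)^d\,\phi_{\lambda^2-s}$, so
$$\mathsf{MNF}_\lambda(f,g)=\varepsilon\int G(z)\,dz=\varepsilon\Big(\frac{2(\lambda^2-1)}{\lambda^2}\Big)^d .$$
Hence $\mathsf{RF}^*\ge(1-\varepsilon)\kappa(\lambda)^{d/2}\,\mathsf{MNF}_\lambda(f,g)>0$. Let $\varepsilon\to0$.

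**The hub construction.** Let $D_0$ be an atomless probability measure and put $q_0(x)=\int k(x,y)D_0(dy)$. For a small nonzero vector $v$, define
$$H=\tfrac12\delta_0+\tfrac14\delta_v+\tfrac14\delta_{-v},\qquad D=(1-\varepsilon)D_0+\varepsilon H.$$
Let $f(0)=1$, $f(\pm v)=-1$ and $f=0$ elsewhere. The zero explainer has $\mathsf{MNF}_\lambda=\varepsilon$ for all $\lambda$.

In $L^2(H)$, the function $f$ has norm one and is orthogonal to all affine functions. So every affine $h$ satisfies
$$L_x(h)\ge\frac{\varepsilon}{q(x)}\min_{y\in\{0,\pm v\}}k(x,y).$$
Integrating over $x$ and applying Fatou's lemma, we obtain for the affine class
$$\liminf_{v\to0}\mathsf{RF}^*\ge(1-\varepsilon)\int\frac{\varepsilon\,k(x,0)}{q_0(x)+\varepsilon\,k(x,0)}\,D_0(dx).\tag{4}$$

**The range $\lambda^2\ge4/3$.** Take $D_0=\mathcal N(0,I)$. Divide (4) by $\varepsilon$ and let $\varepsilon\to0$. By monotone convergence and the equality case of Corollary 4.2, the right side tends to $(4/3)^{d/2}$. This completes the proof of Theorem 1. ∎

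*Proof of Theorem 4.* Let $D_0$ be uniform on the centered sphere of squared radius $\frac23(d-3)$. A coordinate of a uniform unit vector has density $\gamma_d(1-t^2)^{(d-3)/2}$, where
$$\gamma_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\le\sqrt{\frac{d-1}{2\pi}}.$$
So for $x$ on the sphere,
$$\frac{q_0(x)}{k(x,0)}=\gamma_d\int_{-1}^1e^{(d-3)F(t)}dt,\qquad F(t)=\tfrac23\big(t-\tfrac12\big)+\tfrac12\ln(1-t^2).$$
We have $F'(\frac12)=0$ and $F''\le-1$, whence $F(t)\le\frac12\ln\frac34-\frac12(t-\frac12)^2$. Therefore
$$\frac{q_0(x)}{k(x,0)}\le\sqrt{\frac{d-1}{d-3}}\Big(\frac34\Big)^{(d-3)/2}\le\frac8{3\Lambda}.$$
The right side of (4) is thus at least $(1-\varepsilon)\Lambda\varepsilon/(\Lambda\varepsilon+\frac83)$. Since $\frac83<3$, a small enough $v$ proves the theorem. ∎

### A.4 Theorem 2

**First upper bound.** Let $\ell=(g_{y+Z}(y)-f(y))^2\in[0,1]$ with $y\sim D$, so that $\mathbb E\ell=\varepsilon$. Note that $(4/3)^{d/2}\phi_{4/3}(w)=e^{|w|^2/8}\phi_1(w)$. Theorem 1 with $\lambda^2=4/3$ and Cauchy–Schwarz give
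$$\mathsf{RF}(f,g^{2/3})\le\mathbb E\big[e^{|Z|^2/8}\ell\big]\le\big(\mathbb Ee^{|Z|^2/4}\big)^{1/2}\varepsilon^{1/2}=(2^{d/2}\varepsilon)^{1/2}.$$

**Second upper bound.** Put $t=4d+4\ln(1/\varepsilon)$ and $\lambda^{-2}=1-d/t$. Then $\lambda^2\le4/3$ and $\kappa(\lambda)=\lambda^2t/(4d)\le t/(3d)$. For $|w|^2\le t$ we have $\phi_{\lambda^2}(w)\le e^{d/2}\phi_1(w)$. Also
$$\Pr(\lambda^2|Z|^2>t)\le e^{-t/4}\,\mathbb Ee^{|Z|^2/3}=3^{d/2}e^{-d}\varepsilon\le\varepsilon .$$
Thus $\mathsf{MNF}_\lambda(f,g)\le2e^{d/2}\varepsilon$. Since $e<3$, Theorem 1 gives $\mathsf{RF}(f,g^{\tau(\lambda)})\le2\varepsilon(t/d)^{d/2}$.

**Lower bound.** Let $u_1,\dots,u_{d+1}$ be the unit vertices of a regular simplex centered at the origin. Let $D$ be uniform on $0,Ru_1,\dots,Ru_{d+1}$, and set $f(0)=1/(d+1)$ and $f(Ru_i)=0$.

The value of an affine function at $0$ is its average over the vertices. It therefore differs from $f$ by at least $1/(2(d+1))$ at one of the $d+2$ points. Each point has $N_0^\dagger$-mass at least $e^{-R^2/2}/(d+2)$. So every affine explainer has
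$$\mathsf{RF}\ge\frac{e^{-R^2/2}}{4(d+1)^2(d+2)^2}.\tag{5}$$

The $i$-th barycentric coordinate is affine. It agrees with $f$ on the support except at $Ru_i$, where the difference is $1$. Let $g_z$ be the coordinate of a vertex farthest from $z$. Then
$$\mathsf{MNF}_1(f,g)\le\int\min_i\phi_1(z-Ru_i)\,dz\le e^{-R^2/2}\int e^{R\min_i z\cdot u_i}\,dz=C_dR^{-d}e^{-R^2/2}.$$
The constant $C_d$ is finite because the origin is interior to the simplex. Choose $R$ so that the last expression equals $\varepsilon$. Then $R^2\sim2\ln(1/\varepsilon)$ as $\varepsilon\to0$, and the right side of (5) is a positive constant, depending only on $d$, times $\varepsilon R^d$. ∎

### A.5 Lemma 5.1 and Theorem 3

*Proof of Lemma 5.1.* Write $\rho=\rho_S(1/2)$ and $p_i=p_{x_i}$. The function $\omega=\rho^{-1}(\frac1m\sum_ip_i^2)^{1/2}$ is a probability density. Put
$$\psi_i=\int\sqrt{p_i\omega},\qquad\chi_i=\int p_i^2/\omega .$$
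Then $\sum_i\chi_i=m\rho^2$. By Hölder's inequality,
$$1=\int(p_i\omega)^{1/3}(p_i^2/\omega)^{1/3}\le\psi_i^{2/3}\chi_i^{1/3},$$
so $\psi_i\sqrt{\chi_i}\ge1$.

Apply Lemma A.1 to the empirical measure of $S$, for which $\nu=\sum_i\delta_{x_i}/s_i$. With $\xi_x=\sqrt{p_x}$ and $r=\sqrt\omega$, identity (1) gives $\sum_i\psi_i^2/s_i\le1$. By Cauchy–Schwarz,
$$\sum_is_i^{-1/2}\le\sum_i\frac{\psi_i}{\sqrt{s_i}}\sqrt{\chi_i}\le\sqrt m\,\rho .\qquad∎$$

*Proof of Theorem 3.* Fix $x$. Write $q=q(x)$, $\ell_h=(h-f)^2$ and $w_i=k(x,x_i)\in[0,1]$, so that $\mathbb Ew_i=q$. The quantity
$$\hat L_x(h)=\frac1{mq}\sum_iw_i\ell_h(x_i)$$
has mean $L_x(h)$ and is minimized by $\hat g_x$. So for any fixed explainer $g$,
$$\mathbb EL_x(\hat g_x)\le L_x(g_x)+\Delta(x),\qquad\Delta(x):=\mathbb E\sup_h\big(L_x(h)-\hat L_x(h)\big).$$

Let $n_t=\#\{i:w_i>t\}$. By Markov's inequality, $\mathbb En_t\le mq/t$. Symmetrize, write $w_i=\int_0^1\mathbf 1\{w_i>t\}\,dt$, and apply the contraction lemma to the $4B$-Lipschitz squared loss:
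$$\Delta(x)\le\frac2{mq}\int_0^1\mathbb E\sup_h\sum_{i:\,w_i>t}\sigma_i\ell_h(x_i)\,dt\le\frac{8BA}{mq}\int_0^1\mathbb E\sqrt{n_t}\,dt\le\frac{16BA}{\sqrt{mq}} .$$
Also $0\le\Delta(x)\le4B^2$. Hence $(1+mq)\Delta(x)^2\le(4B^2)^2+(16BA)^2$, and so
$$\Delta(x)\le\frac{4B(B+4A)}{\sqrt{1+mq(x)}} .$$

Finally, $\mathbb E[s_i\mid x_i]=1+(m-1)q(x_i)$. Jensen's inequality and Lemma 5.1 give
$$\mathbb E_{x\sim D}\big(1+mq(x)\big)^{-1/2}\le\mathbb E\,\frac1m\sum_is_i^{-1/2}\le\frac{\mathbb E\rho_S(1/2)}{\sqrt m}.$$
Integrate the bound on $\mathbb EL_x(\hat g_x)$ over $x\sim D$ and take the infimum over $g$. ∎

### A.6 Theorem 5

Let $D$ be uniform on $\{0,R\}^d$, where $e^{-R^2/2}=1/(d\ln d)$. For each vertex $x$,
$$N_x^\dagger(\{x\})=(1+e^{-R^2/2})^{-d}\to1.$$
The constant explanations $g_x\equiv f(x)$ therefore show that $\mathsf{RF}^*\to0$, uniformly over sign-valued $f$.

Give $f$ independent uniform signs. At least half of the vertices lie outside $S$. At such a vertex, $\hat g_x(x)$ is independent of $f(x)$ given $S$, so its expected squared error is at least $1$. Thus $\mathbb E\,\mathsf{RF}(f,\hat g)\ge\frac12-o(1)$ on average over $f$, and hence for some fixed $f$.

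It remains to bound $\rho_S(\theta)$. Let $\alpha$ and $\beta$ be the densities of $\mathcal N(0,\theta^2)$ and $\mathcal N(R,\theta^2)$ on the line. By Jensen's inequality and the product structure,
$$\mathbb E\rho_S(\theta)\le\Big(\int\sqrt{(\alpha^2+\beta^2)/2}\Big)^d .$$
We have $\sqrt{\alpha^2+\beta^2}\le\alpha+\beta-\frac12\min(\alpha,\beta)$ and $\int\min(\alpha,\beta)=2Q$, where
$$Q=\Pr\big(\mathcal N(0,1)>R/(2\theta)\big)=d^{-1/(4\theta^2)-o(1)}.$$
So $\mathbb E\rho_S(\theta)\le2^{d/2}(1-Q/2)^d\le\sqrt{2m}\,e^{-dQ/2}$, which gives the stated bound. ∎

## Appendix B: Non-Convex Classes

If explanations cannot be averaged, shifting the source still gives a guarantee, with a larger constant.

**Proposition B.1.** *Let $1<\lambda\le\sqrt2$. The smallest $C$ such that $\mathsf{RF}^*\le C\,\mathsf{MNF}_\lambda^*$ for all $D$, all $f$ and all classes is $\big(\lambda^2/(\lambda^2-1)\big)^{d/2}$.*

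*Proof.* Put $t=\lambda^2-1$, $u=t/\lambda^2\le\frac12$ and $c=(z+ty)/\lambda^2$. Completing the square,
$$\phi_t(z-x)\,k(x,y)=u^{-d/2}\,\phi_{\lambda^2}(z-y)\,e^{-|x-c|^2/(2u)} .\tag{6}$$
The last factor is at most $k(x,c)^2$. Lemma A.1 with $\xi_x=\sqrt{p_x}$ and $r=\sqrt{p_c}$ gives $\int k(x,c)^2\nu(dx)\le1$.

Multiply (6) by $(g_z(y)-f(y))^2$ and integrate against $\nu(dx)\,dz\,D(dy)$. This shows that the shifted explainer $x\mapsto g_{x+\sqrt tZ}$ has expected $\mathsf{RF}$ at most $u^{-d/2}\mathsf{MNF}_\lambda(f,g)$. Some value of $Z$ does at least as well, which proves the upper bound.

For the lower bound, let $(y_i)_{i\ge1}$ be distinct points that are dense in $\mathbb R^d\setminus\{0\}$. Take $f=0$ and
$$D=(1-\varepsilon)\delta_0+\varepsilon\sum_i2^{-i}\delta_{y_i},\qquad\mathcal G_{\rm local}=\big\{2^{i/2}e^{|y_i|^2/4}\,\mathbf 1_{\{y_i\}}:i\ge1\big\}.$$
Every member has $L_0(h)=\varepsilon/q(0)\ge\varepsilon$, so $\mathsf{RF}^*\ge(1-\varepsilon)\varepsilon$. By (6) with $x=0$, and the density of the $y_i$,
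$$\mathsf{MNF}^*_\lambda=\varepsilon\int\inf_i\,e^{|y_i|^2/2}\phi_{\lambda^2}(z-y_i)\,dz=\varepsilon\,u^{d/2}\int\phi_t(z)\,dz=\varepsilon\,u^{d/2}.$$
Let $\varepsilon\to0$. ∎
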